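# On the Kernel Estimation of a Discontinuous Conditional Mode

Claude

*Autonomous unpublished manuscript*

**Abstract:** The mode of a smooth conditional density jumps wherever two peaks exchange heights. The usual assumption of a unique, nondegenerate mode excludes this, and we study the integrated error of a kernel estimator without it. The observations are i.i.d., the covariate density is bounded above and below on $[0,1]^d$, the response is $q$-dimensional with its modes in a known cube, and the conditional density has known Hölder smoothness $\beta\ge2$. Put $\nu=2\beta+d+q$. At every such density the estimator is locally minimax, up to logarithmic factors in the risk and in the sample size. For almost every small exponential tilt of any such density, its integrated $p$th power risk is at most $n^{-\min\{p(\beta-1),\beta\}/\nu}$ up to logarithms. This exponent is optimal when two separated peaks exchange heights. Under a first-order condition that allows ties and flat peaks, and is generic among infinitely differentiable densities, we find the minimax rate up to constants for every $p>0$. The absolute error then keeps its classical rate, while the squared error has rate $(\log n/n)^{\beta/\nu}$. A confidence region for the jump set is also given.

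**Key words:** Kernel estimation, conditional mode, multimodality, jump set, minimax rate

## INTRODUCTION

The mode is most useful as a summary when a density has several peaks, and this is also when it is least stable. Parzen (1962) proved consistency and asymptotic normality for the maximizer of a kernel density estimator. Optimal rates for a single well separated mode were studied by Tsybakov (1990), Donoho and Liu (1991) and Arias-Castro *et al.* (2022). For the conditional mode, Collomb *et al.* (1987) obtained uniform consistency under a uniform uniqueness condition, and Samanta and Thavaneswaran (1990) obtained a normal limit at a fixed covariate value. Salha and El Shekh Ahmed (2009) used the Reweighted Nadaraya Watson (RNW) weights of Hall *et al.* (1999) to reduce bias and boundary effects, again for a unique mode. Chen *et al.* (2016) estimated the set of all local modes under a lower bound on their curvature.

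If a continuous conditional density has a unique mode for every covariate value, and these modes stay in a compact set, then the mode function is continuous. Uniqueness therefore fails as soon as one subpopulation overtakes another, and no small perturbation of the density restores it. Pointwise limit theorems may still hold away from the ties, but they do not determine the error of the whole curve. We know of no earlier minimax theory for this situation.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. in $\mathcal X\times\mathbb R^q$, where $\mathcal X=[0,1]^d$. Write $g$ for the density of $X_1$ and $f(y|x)$ for the conditional density. The peak height and the *gap* are
$$V(x)=\max_y f(y|x),\qquad \Delta(x,y)=V(x)-f(y|x).$$
A mode at $x$ is a point with zero gap, and $M(x)=M_f(x)$ is the lexicographically smallest one. The risks of an estimator $\tilde M$ are
$$R_p(\tilde M,f)=E_f\int_{\mathcal X}|\tilde M(x)-M(x)|^p\,dx,\qquad R_\Delta(\tilde M,f)=E_f\int_{\mathcal X}\Delta(x,\tilde M(x))\,dx .$$
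The minimax risks over a class $\mathcal G$, with $g$ fixed, are denoted by $R_p^*(\mathcal G)$ and $R_\Delta^*(\mathcal G)$.

Let $\ell$ be the largest integer strictly below $\beta$. Partition $\mathcal X$ into cubes of side $h$, and let $Q(x)$ be the cube containing $x$. Let $W_i(x)$ be the weights of least sum of squares that vanish unless $X_i\in Q(x)$ and satisfy
$$\sum_i W_i(x)P(X_i)=P(x)\quad\text{for all polynomials $P$ of degree at most }\ell .$$
If no such weights exist, put $W_i(x)=0$. These equations extend the moment constraint of the RNW estimator to higher order, and the weights may be negative. Define
$$f_n(y|x)=\sum_i W_i(x)K_h(y-Y_i),\qquad K_h=h^{-q}K(\cdot/h),$$
and let $M_n(x)$ be the lexicographically smallest maximizer of $f_n(\cdot|x)$ over $\mathcal Y=[0,1]^q$.

We prove four results under Conditions 1–4 below, none of which concerns uniqueness or curvature.

- Theorem 1 describes the local minimax risk at every density by an explicit functional. The estimator $M_n$ attains it, up to logarithmic factors in the risk and in the sample size.
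- Theorem 2 bounds this functional for almost every small tilt of an arbitrary density. When two separated peaks exchange heights, the optimal exponent is $\min\{p(\beta-1),\beta\}/\nu$.
- Theorem 3 gives minimax rates up to constants under the additional Condition 5. There are three regimes, separated at $p=1$ and $p=2$.
- Theorem 4 gives a confidence region for the jump set. Under Condition 5, when two separated peaks exchange heights, its volume is optimal up to a logarithmic factor.

The main tool is convexity. Adding a quadratic makes $V$ convex, and under Condition 5 a near tie between distant points forces the gradient of this function to change quickly. That can happen only on a small set. Thus a margin inequality, of the kind assumed in classification (Audibert and Tsybakov, 2007), can be proved here.

Related ideas occur elsewhere. Cox (2020) derived almost sure uniqueness of a minimizer from a qualitative condition resembling Condition 5. Lemma 4 is close to the stability bounds for convex gradients of Chazal *et al.* (2010) and to the monotonicity argument for perturbed minimizers of Suggala and Netrapalli (2020). Pooladian *et al.* (2023) studied the effect of jumps on the estimation of semi-discrete transport maps. Benchmarks at an individual function follow the viewpoint of Cai and Low (2015), and our use of "almost every" follows Hunt *et al.* (1992). Local polynomial estimation of conditional densities goes back to Fan *et al.* (1996). Lemmas 1 and 2 use standard methods (Tsybakov, 2009).

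## CONDITIONS

Fix $\beta\ge2$ and $L\ge1$, and put $\nu=2\beta+d+q$. For a function on $\mathcal X\times\mathbb R^q$, let $\|\cdot\|_\beta$ be the largest of the sup norms of its derivatives of order at most $\ell$ and the $(\beta-\ell)$-Hölder constants of those of order $\ell$.

**Condition 1**

The kernel $K$ is infinitely differentiable, has compact support and integrates to one. Its moments of orders $1,\dots,\ell$ vanish.

**Condition 2**

The design density satisfies $1/L\le g\le L$ on $\mathcal X$. It need not be continuous.

**Condition 3**

We have $\|f\|_\beta\le L$, and $\Delta(x,y)\ge1/L$ whenever $y\notin\mathcal Y$.

**Condition 4**

The bandwidth is one of
$$h_n=\lceil n^{1/\nu}\rceil^{-1},\qquad \bar h_n=\lceil (n/\log n)^{1/\nu}\rceil^{-1}.$$

**Condition 5**

For every $x\in\mathcal X$, every mode $y$ at $x$ and every $y'\in\mathcal Y$,
$$|y'-y|\le L\left\{\sqrt{\Delta(x,y')}+|\nabla_xf(y'|x)-\nabla_xf(y|x)|\right\}.$$

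Without its last term, Condition 5 is the classical assumption of a unique mode with curvature bounded away from zero. With it, any number of points may tie, provided their heights respond differently to the covariate.

Conditions 1–4 are assumed throughout, and Condition 5 only where stated. Unless otherwise indicated, $c$ and $C$ are positive constants depending only on $\beta,d,q,L,p,K$, and $n$ is large in terms of these. Lebesgue measure is written $\operatorname{vol}$.

## MAIN RESULTS

With all maxima taken over $y\in\mathcal Y$, define
$$\begin{aligned}
D_0(x;a)&=\max\{|y-M(x)|:\ \Delta(x,y)\le a\},\\
D_1(x;b)&=\max\{|y-M(x)|:\ \Delta(x,y)\le b\,|y-M(x)|\},\\
D(x;h)&=\max\{|y-M(x)|:\ \Delta(x,y)\le h^{\beta-1}\min(h,|y-M(x)|)\}.
\end{aligned}$$
Each is nondecreasing in its second argument. The functional that governs the risk is
$$\Phi_f(h)=\int_{\mathcal X}D(x;h)^p\,dx .$$

By Condition 3, $V\ge1/L$, the first derivatives of $f$ are Lipschitz, and every mode is at distance at least $c$ from the complement of $\mathcal Y$. Hence $\Delta(x,y)\le C|y-M(x)|^2$, which gives
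$$D(x;h)\ge ch^{\beta-1}\qquad(0<h\le1).\tag{1}$$

Three lemmas are needed for the first theorem.

**Lemma 1**

Put $\xi=f_n-f$ and $\lambda=nh^\nu$. There is an event $G$ with $P(G^c)\le Ch^{-d}e^{-cnh^d}$ such that, for every cube $Q$ of the partition, every ball $B\subset\mathbb R^q$ of radius $h$ and every $t\ge C$,
$$P\Big(G,\ \sup_{Q\times B}\big(|\xi|+h|\nabla_y\xi|\big)>th^\beta\Big)\le2e^{-c\lambda t}.$$
In particular, for $h=\bar h_n$ and any $\kappa>0$, with probability at least $1-n^{-\kappa}$,
$$\sup_{\mathcal X\times\mathcal Y}\big(|\xi|+h|\nabla_y\xi|\big)\le C_\kappa h^\beta.\tag{2}$$

**Proof**

Let $\pi(x)$ be the vector of monomials of degree at most $\ell$ in the coordinates that map $Q$ to the unit cube. Put
$$\Gamma=(nh^d)^{-1}\sum_{X_i\in Q}\pi(X_i)\pi(X_i)^{\mathsf T}.$$
By Condition 2, the eigenvalues of $E\Gamma$ lie in an interval $[2c,C/2]$. Let $G$ be the event that those of $\Gamma$ lie in $[c,C]$ for every $Q$. Bernstein's inequality, applied to each entry, gives the bound on $P(G^c)$. On $G$, each cube contains at most $Cnh^d$ observations, and for $x,X_i\in Q$,
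$$W_i(x)=(nh^d)^{-1}\pi(x)^{\mathsf T}\Gamma^{-1}\pi(X_i),\qquad |W_i(x)|\le C/(nh^d).$$

Condition on a design in $G$. Taylor's formula, the moment conditions on $K$ and the reproduction of polynomials give $|E\xi|\le Ch^\beta$ and $|\nabla_yE\xi|\le Ch^{\beta-1}$.

Let $Z$ be $h^{-\beta}$ times the supremum in the lemma, with $\xi-E\xi$ in place of $\xi$. A polynomial of degree $\ell$ on $Q$ is controlled by its values at finitely many points. A smooth function on a unit cube of $\mathbb R^q$ is bounded by the sum of the $L^1$ norms of its derivatives of order at most $q$. Hence $Z$ is at most $C$ times an average, over $x$, $y$ and $|\alpha|\le q+1$, of the absolute values of
$$S=h^{-\beta-q}\sum_iW_i(x)\left\{(\partial^\alpha K)\Big(\frac{y-Y_i}h\Big)-E(\partial^\alpha K)\Big(\frac{y-Y_i}h\Big)\right\}.$$
The summands are independent, centred and bounded by $C/\lambda$, and their total variance is at most $C/\lambda$. So $Ee^{c\lambda|S|}\le2e^{C\lambda}$. Jensen's inequality gives the same bound for $Z$ with a smaller $c$, and Markov's inequality proves the first claim. For $h=\bar h_n$ we have $\lambda\ge c\log n$, so a union bound gives (2). ∎

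**Lemma 2**

Let $\psi_z$ be finitely many functions with disjoint supports in $\{f>0\}$, such that $f_\sigma=f+\sum_z\sigma_z\psi_z$ is a conditional density for every zero-one vector $\sigma$. Let the $\sigma_z$ be independent with $P(\sigma_z=1)=\rho\le1/2$. Fix $x$, a number $u\geq0$ and a set $A$ of $k$ indices such that $1/4\le k\rho\le1$ and
$$\exp\Big(n\iint\psi_z^2\,g/f\Big)\le C_0k\qquad(z\in A).\tag{3}$$
Suppose that, whenever $\sigma$ vanishes on $A$, changing any one coordinate in $A$ to 1 moves $M_{f_\sigma}(x)$ by at least $u$. Then every estimator satisfies
$$E|\tilde M(x)-M_{f_\sigma}(x)|^p\ge cu^p.$$
Here the expectation includes $\sigma$, and $c$ depends only on $p$ and $C_0$.

**Proof**

Fix the coordinates outside $A$. Let $P_0$ be the law of the sample, and $M_0$ the mode at $x$, when $\sigma$ vanishes on $A$. Let $P_1$ be the average of the $k$ laws in which exactly one coordinate in $A$ equals 1. These two cases have prior probabilities $(1-\rho)^k\ge1/4$ and $k\rho(1-\rho)^{k-1}\ge1/16$.

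Since the supports are disjoint, (3) gives $\int(dP_1/dP_0)^2dP_0\le1+C_0$. Let $\mathcal E=\{|\tilde M(x)-M_0|\ge u/2\}$. The risk is at least
$$\tfrac1{16}(u/2)^p\{P_0(\mathcal E)+P_1(\mathcal E^c)\}.$$
The sum in braces is bounded away from zero, because $P_1(\mathcal E)^2\le(1+C_0)P_0(\mathcal E)$. ∎

We apply this lemma to two kinds of bumps. Fix smooth functions $\psi(x,y)$, supported in $(-\frac12,\frac12)^{d+q}$, with $\int\psi(x,y)dy=0$ for every $x$:

- a *flat* one, equal to 1 on the *core* $[-\frac14,\frac14]^{d+q}$;
- for each $v\in\{\pm e_1,\dots,\pm e_q\}$, a *sloping* one, equal to $v\cdot y$ on $[-\frac13,\frac13]^{d+q}$.

Let $H$ bound all their absolute values. A bump of height $\varepsilon$ on a cube of side $r\le1$ is $\varepsilon$ times the corresponding rescaled translate. Its squared $L^2$ norm is at most $C\varepsilon^2r^{d+q}$, and a sum of such bumps on distinct cubes of a grid has $\|\cdot\|_\beta\le C\varepsilon r^{-\beta}$. Every point lies in the core of a cube from one of the $2^{d+q}$ shifts of a grid by $\{0,r/2\}^{d+q}$.

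Let $\mathcal U_n(f,\eta)$ be the set of conditional densities $f'$ with
$$\|f'-f\|_\beta\le\eta,\qquad \|f'-f\|_\infty\le\eta h_n^\beta .$$

**Lemma 3**

Let $0<\eta\le1$, and allow constants to depend on $\eta$. There is $a_n\le\eta h_n^\beta$ such that, with $N=\{x:D_0(x;a_n)\le h_n/12\}$,
$$R_p^*(\mathcal U_n(f,\eta))\ge c\int_ND(x;ch_n)^pdx+\frac c{\log^2n}\int_{\mathcal X\setminus N}D(x;ch_n)^pdx .$$

**Proof**

Put $\varepsilon=c_2h_n^\beta$ and $a_n=2H\varepsilon$. We use only cubes that meet $\mathcal X\times\mathcal Y$ and on which $f\ge1/(2L)$ wherever it is defined. For large $n$, these include every cube of side at most $h_n$ that contains a point with gap at most $a_n$.

Choose $c_2$ so small that $a_n\le\eta h_n^\beta$ and all the densities below belong to $\mathcal U_n(f,\eta)$. Since $nh_n^\nu\le1$, (3) holds for all the bumps used. Then choose $h=c_1h_n$ with $c_1$ so small that
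$$h^\beta\le a_n,\qquad h^{\beta-1}\le\frac{\varepsilon}{2\sqrt q\,h_n}.$$

*Points of $N$.* For each shifted grid of side $h_n$ and each $v$, form the prior with sloping bumps of height $\varepsilon$ and $\rho=1/2$. The number of these priors is bounded.

Let $x\in N$, and let $y$ attain $D(x;h)$. Choose a grid in which $(x,M(x))$ lies in the core of a cube $z$. Choose $v$ with $v\cdot(y-M(x))\ge D(x;h)/\sqrt q$. The point $y$ and every mode of every $f_\sigma$ have gap at most $a_n$ under $f$. They therefore lie within $h_n/12$ of $M(x)$. On that ball, $f_\sigma-f$ equals $\sigma_z$ times an affine function with gradient $\varepsilon v/h_n$.

If $\sigma_z=0$, the mode is $M(x)$. If $\sigma_z=1$, comparing the new mode $M'$ with $y$ gives
$$\frac{\varepsilon}{h_n}\,v\cdot(M'-M(x))\ge\frac{\varepsilon}{h_n}\,v\cdot(y-M(x))-\Delta(x,y)\ge\frac{\varepsilon}{h_n}\,\frac{D(x;h)}{2\sqrt q}.$$
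By Lemma 2 with $A=\{z\}$, this prior has risk at least $cD(x;h)^p$ at $x$. Summing over the priors and integrating shows that the minimax risk is at least a constant times the first term.

*Points outside $N$.* Let $s$ range over the $O(\log n)$ numbers $2^jh_n/12\le\sqrt q$, $j\ge0$. Partition $\mathbb R^q$ into cubic blocks of diameter $s/4$. Colour them periodically, with a bounded number of colours, so that distinct blocks of one colour are more than $4s$ apart.

A prior is specified by $s$, a colour, a shifted grid of side $h_n/(96\sqrt q)$ and a value $\rho=2^{-i}$ with $1\le i\le C\log n$. It uses flat bumps of height $2a_n$ on the cubes whose centres have $y$-coordinate in a block of that colour. There are $O(\log^2n)$ such priors.

Let $x\notin N$. Choose $s$ with $s<D_0(x;a_n)\le2s$, and let $y$ attain $D_0(x;a_n)$. Choose the grid and the colour so that $(x,y)$ lies in the core of a cube in use. In the response coordinate, each point of a cube in use is either within $3s/8$ of $y$ or more than $3s$ from $y$. It is therefore at distance at least $s/2$ from $M(x)$. In particular, $f_\sigma(M(x)|x)=V(x)$ for every $\sigma$.

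Say that a point beats $M(x)$ if its height exceeds $V(x)$, or if its height equals $V(x)$ and it precedes $M(x)$ lexicographically. Such a point must lie in a cube $z$ with $\sigma_z=1$, and its height does not depend on the other coordinates of $\sigma$. Let $A$ be the set of cubes whose bump creates such a point. It contains the cube around $(x,y)$.

If $\sigma$ vanishes on $A$, the mode is $M(x)$. Otherwise the mode lies in a cube in use, at distance at least $s/2$ from $M(x)$. Since $1\le|A|\le Ch_n^{-q}$, one of the values of $\rho$ has $1/4\le|A|\rho\le1$. Lemma 2 gives risk at least $cs^p$ at $x$, and $D(x;h)\le D_0(x;a_n)\le2s$. Summing over the priors and integrating gives the second term. ∎

**Theorem 1**

Under Conditions 1–4, for every $p>0$, the estimator with bandwidth $\bar h_n$ satisfies
$$\frac{c\,\Phi_f(ch_n)}{\log^2n}\le R_p^*(\mathcal U_n(f,1))\le\sup_{f'\in\mathcal U_n(f,1)}R_p(M_n,f')\le C\,\Phi_f(C\bar h_n).$$
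The constants do not depend on $f$.

**Proof**

The lower bound follows from Lemma 3. For the upper bound let $h=\bar h_n$ and $f'\in\mathcal U_n(f,1)$. For large $n$, $f'$ satisfies Condition 3 with $2L$. The difference $e=f'-f$ satisfies $|e|\le h^\beta$ and
$$\nabla_ye=(\nabla K_h)*e+O(h^{\beta-1})=O(h^{\beta-1}).$$
Apply (2) under $f'$. With probability at least $1-n^{-p}$, both $\zeta=f'-f$ and $\zeta=f_n-f$ satisfy $|\zeta|+h|\nabla_y\zeta|\le Ch^\beta$ on $\mathcal X\times\mathcal Y$. Any maximizer $y$ of $f+\zeta$ over $\mathcal Y$ then has
$$\Delta(x,y)\le\zeta(x,y)-\zeta(x,M(x))\le Ch^{\beta-1}\min(h,|y-M(x)|).$$
Hence $M_n(x)$ and $M_{f'}(x)$ both lie within $D(x;Ch)$ of $M(x)$. The exceptional event contributes $O(n^{-p})$, which is absorbed by (1). ∎

Thus, with $Cn\log n$ observations, the risk of $M_n$ at $f$ is at most $C\log^2n$ times the local minimax risk for $n$ observations, even though the latter allows the estimator to be designed for $f$.

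We next bound $\Phi_f$. Call $t$ an *$a$-slope* at $x$ of a convex function $w$ on a cube $Q$ if
$$w(x')\ge w(x)+t\cdot(x'-x)-a\qquad\text{for all }x'\in Q .$$

**Lemma 4**

Let $Q,T\subset\mathbb R^k$ be closed axis-parallel cubes of sides $r$ and $r'$. Let $w$ be continuous and convex on $Q$, with $\nabla w\in T$ almost everywhere. At points of differentiability put
$$\begin{aligned}
S_0(x;a)&=\sup\{|t-\nabla w(x)|:\ t\in T\text{ is an $a$-slope at }x\},\\
S_1(x;b)&=\sup\{|t-\nabla w(x)|:\ t\in T\text{ is a $b|t-\nabla w(x)|$-slope at }x\}.
\end{aligned}$$
Then, with $C$ depending only on $k$,
$$\int_QS_0(x;a)^2dx\le Ca\,r'r^{k-1},\qquad\int_QS_1(x;b)\,dx\le Cb\,r'r^{k-1}.$$

**Proof**

Some coordinate of $t-\nabla w(x)$ has absolute value at least $|t-\nabla w(x)|/\sqrt k$. Each coordinate of an $a$-slope is an $a$-slope of the restriction of $w$ to the corresponding line. By Fubini's theorem it is enough to treat $k=1$, after multiplying $b$ by $\sqrt k$.

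Put $\phi_t(x)=w(x)-tx-\min_{x'\in Q}\{w(x')-tx'\}$. Then $t$ is an $a$-slope at $x$ exactly when $\phi_t(x)\le a$. These $t$ form an interval containing $w'(x)$, and $\phi_t'=w'-t$. Therefore
$$S_0(x;a)^2\le2\int_T|\phi_t'(x)|\,1\{\phi_t(x)\le a\}\,dt .$$
As $\phi_t$ is nonnegative and convex, its total variation on $\{\phi_t\le a\}$ is at most $2a$. Integrating first in $x$ gives $\int S_0^2\le4ar'$.

Now suppose that $x\pm2b\in Q$, and let $t>w'(x)$ be admissible for $S_1(x;b)$. For almost every such $x$,
$$w'(x+2b)\ge\frac{w(x+2b)-w(x)}{2b}\ge t-\frac{t-w'(x)}2 .$$
The case $t<w'(x)$ is symmetric, so $S_1(x;b)\le2\{w'(x+2b)-w'(x-2b)\}$. The integral of this bound is at most $8br'$. The remaining $x$ form a set of length at most $4b$, on which $S_1\le r'$. ∎

Fix a smooth, compactly supported function $\chi$ equal to 1 on $\mathcal Y$. For $(\theta,\tau)\in\mathbb R^{q+1}$ define the *tilt*
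$$f_{\theta,\tau}(y|x)\propto f(y|x)\exp\{\chi(y)(\theta\cdot y-\tau|y|^2)\}.$$
Let $\Theta$ be a ball centred at the origin, small enough that all tilts with parameters in $\Theta$ satisfy Condition 3 with a common constant. Put
$$m=\min\{p(\beta-1),\beta\}.$$

**Lemma 5**

For small $h$, with $C$ also depending on $\chi$ and $\Theta$,
$$\int_\Theta\Phi_{f_{\theta,\tau}}(h)\,d\theta\,d\tau\le Ch^m\log(1/h).$$

**Proof**

Fix $x$ and put $\gamma=\min(\beta-2,1)$. In this proof $M$, $\Delta$ and $D$ refer to $f_{\theta,\tau}$ at $x$. For small $a$ and $0<s\le\sqrt q$, let $\Omega(a,s)$ be the set of parameters in $\Theta$ for which some $y$ has $\Delta(x,y)\le a$ and $s<|y-M|\le2s$. We claim that
$$\operatorname{vol}\Omega(a,s)\le C\,\frac a{s^2}\Big(s^\gamma+\frac a{s^2}\Big).\tag{4}$$

Both $M$ and $y$ lie in $\mathcal Y_0=\{y\in\mathcal Y:f(y|x)\ge c\}$. On this set $\varphi=\log f(\cdot|x)$ has a Lipschitz gradient and, if $\beta>2$, a $\gamma$-Hölder Hessian. Partition $\mathcal Y_0$ into $O(s^{-q})$ sets $B$ of diameter at most $s$. Let $\Omega_{B,\tau}$ consist of the $\theta$ with $(\theta,\tau)\in\Omega(a,s)$ and $M\in B$.

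The first-order condition at $M$ reads $\theta=2\tau M-\nabla\varphi(M)$. So $\Omega_{B,\tau}$ lies in a cube of side $Cs$. On that cube consider the convex function
$$w(\theta)=\max\{\varphi(y')-\tau|y'|^2+\theta\cdot y':\ y'\in\mathcal Y_0,\ \operatorname{dist}(y',B)\le2s\}.$$
The admissible points $y'$, and hence the gradients of $w$, lie in a cube of side $5s$. For almost every $\theta\in\Omega_{B,\tau}$ we have $\nabla w(\theta)=M$, while $y$ is a $Ca$-slope. Thus $S_0(\theta;Ca)>s$, and Lemma 4 gives
$$\operatorname{vol}\Omega_{B,\tau}\le Cas^{q-2}.$$

When $\beta=2$, summing over $B$ proves (4). When $\beta>2$, Taylor's formula for $f_{\theta,\tau}$ between $M$ and $y$ shows that the largest eigenvalue of its Hessian at $M$ lies in $[-C(s^\gamma+a/s^2),0]$. That Hessian is
$$f_{\theta,\tau}(M|x)\{\nabla^2\varphi(M)-2\tau I\}.$$
The largest eigenvalue of $\nabla^2\varphi$ varies by at most $Cs^\gamma$ on $B$. Hence $\Omega_{B,\tau}$ is empty unless $\tau$ lies in an interval of length $C(s^\gamma+a/s^2)$ determined by $B$. Integrating in $\tau$ and summing over $B$ proves (4).

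Put $a_s=h^{\beta-1}\min(h,s)$. If $s<D(x;h)\le2s$, the parameter belongs to $\Omega(2a_s,s)$. Therefore
$$\int_\Theta D(x;h)^p\,d\theta\,d\tau\le Ch^{p(\beta-1)}+C\sum_s\big(a_ss^{p+\gamma-2}+a_s^2s^{p-4}\big),$$
where $s$ runs over the $O(\log(1/h))$ values $2^jh^{\beta-1}\le\sqrt q$, $j\ge0$. Each of the two terms is a power function of $s$ on $[h^{\beta-1},h]$ and on $[h,\sqrt q]$. Evaluation at the three endpoints bounds the summand by
$$C\big(h^{p(\beta-1)}+h^{p+\beta-2+\gamma}+h^\beta\big).$$

If $p\ge2-\gamma$, the middle exponent is at least $\beta$. If $p<2-\gamma$, then either $\gamma=1$ and $p<1$, or $\gamma=\beta-2$ and $p<2$. In both cases $\gamma\ge(p-1)(\beta-2)$, so the middle exponent is at least $p(\beta-1)$. Integration over $x$ completes the proof. ∎

We say that $f$ *switches* if there are an open ball $B\subset\mathcal X$ and disjoint compact sets $U_1,U_2\subset\mathcal Y$ with two properties:

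- for $x\in B$, all modes lie in $U_1\cup U_2$;
- the difference $V_1-V_2$ takes both signs on $B$, where $V_i(x)=\max_{y\in U_i}f(y|x)$.

This is the precise meaning of two separated peaks exchanging heights. Put $s_0=\operatorname{dist}(U_1,U_2)$.

**Lemma 6**

If $f$ switches, there is $c_f>0$ such that, for all small $a$,
$$\operatorname{vol}\{x:D_0(x;a)\ge s_0\}\ge c_fa .$$
Every continuous conditional density sufficiently close to $f$ in the sup norm also switches.

**Proof**

Choose $x_1,x_2\in B$ at which $V_1-V_2$ is positive and negative, respectively. This Lipschitz function has a zero on every small translate of the segment $[x_1,x_2]$. By Fubini's theorem, $\{x\in B:|V_1-V_2|\le a\}$ has volume at least $c_fa$. At such an $x$, a maximizer over the set $U_i$ not containing $M(x)$ has gap at most $a$. This proves the first claim.

For the second, shrink $B$ slightly while keeping $x_1$ and $x_2$. Enlarge $U_1,U_2$ to disjoint compact neighbourhoods in $\mathcal Y$. The gap is then bounded away from zero outside $U_1\cup U_2$, uniformly on $B$. It is also bounded away from zero on $\{x_1\}\times U_2$ and on $\{x_2\}\times U_1$. These properties survive a small uniform perturbation. ∎

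**Theorem 2**

Assume Conditions 1–4 and fix $p>0$. For almost every $(\theta,\tau)\in\Theta$, the estimator with bandwidth $\bar h_n$ satisfies
$$\sup_{f'\in\mathcal U_n(f_{\theta,\tau},1)}R_p(M_n,f')=O\big(n^{-m/\nu}\log^4n\big).$$
If $f$ switches and $\Theta$ is small enough, then for every $(\theta,\tau)\in\Theta$,
$$R_p^*(\mathcal U_n(f_{\theta,\tau},1))\ge c\,n^{-m/\nu}\log^{-2}n .$$
Here the constants, and how large $n$ must be, may depend on the tilted density.

**Proof**

By Lemma 5, the series $\sum_jj^{-3}2^{jm}\Phi_{f_{\theta,\tau}}(2^{-j})$ is integrable over $\Theta$, and so is finite almost everywhere. Monotonicity gives $\Phi_{f_{\theta,\tau}}(h)=O(h^m\log^3(1/h))$ for almost every parameter.

If $f$ switches, so do its small tilts. For $h\le s_0$, the inequality $D_0(x;h^\beta)\ge s_0$ implies $D(x;h)\ge s_0$. Lemma 6 and (1), applied to the tilt, therefore give $\Phi_{f_{\theta,\tau}}(h)\ge ch^m$. Both assertions now follow from Theorem 1. ∎

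We turn to bounds that are uniform in $f$ and sharp up to constants.

**Lemma 7**

Under Condition 5 the mode is unique for almost every $x$, and for all $a,b>0$,
$$\int_{\mathcal X}D_0(x;a)^2dx\le Ca,\qquad\int_{\mathcal X}D_1(x;b)\,dx\le Cb .$$

**Proof**

Choose $C'$ so that $f(y|x)+C'|x|^2$ is convex in $x$ for every $y$. Then $w(x)=V(x)+C'|x|^2$ is convex. The tangent inequality for $f(y|\cdot)+C'|\cdot|^2$ shows that
$$t(y)=\nabla_xf(y|x)+2C'x$$
is a $\Delta(x,y)$-slope of $w$ at $x$. These vectors lie in a fixed cube.

At an interior point where $w$ is differentiable, every mode $y$ has $t(y)=\nabla w(x)$. Condition 5 then gives uniqueness. It also gives, for any $y\in\mathcal Y$ and $u=|y-M(x)|$,
$$u\le L\big\{\sqrt{\Delta(x,y)}+|t(y)-\nabla w(x)|\big\}.$$
Hence $D_0(x;a)\le L\{\sqrt a+S_0(x;a)\}$.

If $\Delta(x,y)\le bu$, then either $u\le2L\sqrt{bu}$ or $u\le2L|t(y)-\nabla w(x)|$. In the second case $t(y)$ is admissible for $S_1(x;2Lb)$. Hence $D_1(x;b)\le4L^2b+2LS_1(x;2Lb)$. Lemma 4 completes the proof. ∎

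The next lemma shows how widely Condition 5 holds. The symbol $\nabla$ denotes the gradient in all $d+q$ variables.

**Lemma 8**

(i) Suppose that $f\ge c_0>0$ on $\mathcal X\times\mathcal Y$, and that on this set
$$|\nabla\log f(y'|x)-\nabla\log f(y|x)|\ge c_0|y'-y| .$$
Then Condition 5 holds with a constant depending only on $c_0,L,\beta,d,q$.

(ii) Suppose that $f$ extends to an infinitely differentiable function near $\mathcal X\times\mathcal Y$. Then, for almost every $(\theta,\tau)\in\Theta$, the tilt $f_{\theta,\tau}$ satisfies Condition 5 with some finite constant.

**Proof**

The function $\Delta(x,\cdot)$ is nonnegative on $\mathbb R^q$ and has a Lipschitz gradient. Hence $|\nabla_yf(y'|x)|\le C\sqrt{\Delta(x,y')}$. If $y$ is a mode and $f(y'|x)\ge c_0$, it follows that
$$|\nabla\log f(y'|x)-\nabla\log f(y|x)|\le C\big\{\sqrt{\Delta(x,y')}+|\nabla_xf(y'|x)-\nabla_xf(y|x)|\big\},\tag{5}$$
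with $C$ also depending on $c_0$. This proves (i).

For (ii), put $F(x,y)=\log f(y|x)+\theta\cdot y-\tau|y|^2$ on the open set where the extension is positive. Consider the maps
$$(x,y)\mapsto\nabla_yF(x,y),\qquad (x,y,y')\mapsto F(x,y)-F(x,y')\quad(y\ne y').$$
Their derivatives in $\theta$ are surjective. The parametric transversality theorem says that if zero is a regular value of a smooth family of maps, then it is a regular value of almost every member (Guillemin and Pollack, 1974). Fix a parameter for which zero is a regular value of both maps.

Suppose that Condition 5 fails for every constant. By (5), applied to the tilt, there are points $x_k$, modes $y_k$ and points $y_k'\ne y_k$ with
$$F(x_k,y_k)-F(x_k,y_k')\to0,\qquad|\nabla F(x_k,y_k')-\nabla F(x_k,y_k)|=o(|y_k'-y_k|).$$
Pass to a subsequence converging to $(x,y,y')$. Then $\nabla_yF(x,y)=0$. If $y\ne y'$, the limit is a zero of the second map at which its gradient vanishes. If $y=y'$, a limit $v$ of $(y_k'-y_k)/|y_k'-y_k|$ satisfies $\sum_jv_j\nabla\partial_{y_j}F(x,y)=0$, so the derivative of the first map is not surjective. Either case is a contradiction. ∎

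**Theorem 3**

Assume Conditions 1, 2 and 4, and let $\mathcal F$ be the class of conditional densities satisfying Conditions 3 and 5. There is $L_0=L_0(\beta,d,q)$ such that, for $L\ge L_0$,
$$R_p^*(\mathcal F)\asymp\begin{cases}n^{-p(\beta-1)/\nu},&0<p\le1,\\ n^{-(\beta+p-2)/\nu},&1\le p<2,\\ (\log n/n)^{\beta/\nu},&p\ge2,\end{cases}\qquad\quad R_\Delta^*(\mathcal F)\asymp n^{-2(\beta-1)/\nu}.$$
The upper bounds hold for every $L$. They are attained by $M_n$, with bandwidth $\bar h_n$ when $p\ge2$ and with bandwidth $h_n$ in the other cases.

**Proof**

*Upper bounds.* The losses are bounded, so the event $G^c$ of Lemma 1 is negligible. We use the following observation. Let $\Psi(x,t)\geq0$ be deterministic and nondecreasing in $t$, with $\int\Psi(x,t)dx\le\kappa t^i$, where $i\in\{1,2\}$. Let $t_0\ge1$, and suppose that $P(G,Z(x)>t)\le Ce^{-ct}$ for all $x$ and all $t\ge t_0$. Then
$$E\,1_G\int\Psi(x,Z(x))\,dx\le C\kappa t_0^i.\tag{6}$$
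This follows from $\Psi(x,Z)\le\Psi(x,t_0)+\sum_{k\ge1}1\{Z>kt_0\}\Psi(x,(k+1)t_0)$.

Put $a=h^\beta$, $b=h^{\beta-1}$, $u=|M_n(x)-M(x)|$ and $\delta=\Delta(x,M_n(x))$. By the definition of $M_n$,
$$\delta\le\xi(x,M_n(x))-\xi(x,M(x)).$$

First take $h=h_n$, and define
$$Z_j(x)=a^{-1}\sup_{|y-M(x)|\le2^jh}\big(|\xi|+h|\nabla_y\xi|\big).$$
Cover this ball by $C2^{jq}$ balls of radius $h$. Lemma 1 shows that (6) applies to $Z_j$ with $t_0=C(j+1)$.

If $u\le h$, then $\delta\le Z_0bu$, and so $u\le D_1(x;Z_0b)$. If $2^{j-1}h<u\le2^jh$, then $\delta\le2Z_ja$, and so $u\le D_0(x;2Z_ja)$. For $1\le p<2$ this gives
$$\begin{aligned}
u^p&\le h^{p-1}D_1(x;Z_0b)+\sum_{j\ge1}(2^{j-1}h)^{p-2}D_0(x;2Z_ja)^2,\\
\delta&\le Z_0b\,D_1(x;Z_0b)+\sum_{j\ge1}2Z_ja\,(2^{j-1}h)^{-2}D_0(x;2Z_ja)^2 .
\end{aligned}$$
By Lemma 7 and (6),
$$\begin{aligned}
R_p(M_n,f)&\le Ch^{p-1}b+Cah^{p-2}\sum_j(j+1)2^{j(p-2)}\le Ch^{\beta+p-2},\\
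R_\Delta(M_n,f)&\le Cb^2+Ca^2h^{-2}\sum_j(j+1)^24^{-j}\le Ch^{2(\beta-1)} .
\end{aligned}$$
The case $p<1$ follows from $p=1$ by Jensen's inequality.

For $p\ge2$ take $h=\bar h_n$, and define $Z(x)$ with the supremum over all of $\mathcal Y$. Since $\lambda\ge c\log n$, (6) applies with $t_0=C$. As $u^p\le CD_0(x;2Za)^2$, the risk is at most $C\bar h_n^\beta$.

*Lower bounds.* Fix a smooth convex function $\omega\ge0$ that vanishes exactly on $[\frac14,\frac34]$, satisfies $\omega(t)\ge1+|t|$ outside $(0,1)$, and is quadratic on each far tail. For $0\le\mu\le1$ let
$$f^\mu(y|x)\propto\exp\Big\{(x_1-\tfrac12)(y_1-\tfrac12)-\omega(y_1)-\mu(y_1-\tfrac12)^2-\sum_{j\ge2}(y_j-\tfrac12)^2\Big\}.$$
Uniformly in $\mu$, these densities satisfy Condition 3 and are bounded below on $\mathcal X\times\mathcal Y$. The derivatives in $x_1,y_2,\dots,y_q$ show that
$$|\nabla\log f^\mu(y'|x)-\nabla\log f^\mu(y|x)|\ge|y'-y| .$$
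If $\|f'-f^\mu\|_\beta\le\eta$ with $\eta$ small, then $\nabla\log f'-\nabla\log f^\mu$ has Lipschitz constant at most $1/2$ on $\mathcal X\times\mathcal Y$. By Lemma 8(i), all these conditional densities $f'$ belong to $\mathcal F$ once $L\ge L_0$.

Let $h_n^{\beta-2}\le\mu\le1$ and $|x_1-\frac12|\le\mu/4$. The mode of $f^\mu$ has first coordinate $\frac12+(x_1-\frac12)/(2\mu)\in[\frac38,\frac58]$, and its other coordinates equal $\frac12$. Moreover,
$$\Delta(x,y)\ge c\mu|y-M(x)|^2\quad(y\in\mathcal Y),\qquad\Delta(x,M(x)+te_1)\le C\mu t^2\quad(|t|\le\tfrac18).$$
The first inequality gives $D_0(x;a_n)\le C\sqrt\eta\,h_n$. So, for small $\eta$, the point $x$ belongs to the set $N$ of Lemma 3. The second gives $D(x;ch_n)\ge c'h_n^{\beta-1}/\mu$. Hence, for every $p>0$,
$$R_p^*(\mathcal U_n(f^\mu,\eta))\ge c\mu\,(h_n^{\beta-1}/\mu)^p.\tag{7}$$
The choices $\mu=1$ and $\mu=h_n^{\beta-2}$ give the first two rates.

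For $\mu=1$, every $\log f'(\cdot|x)$ in this neighbourhood is uniformly strongly concave on $\mathcal Y$. Together with Condition 3, this bounds its gap at any $y$ from below by $c|\Pi y-M_{f'}(x)|^2$, where $\Pi$ is the projection onto $\mathcal Y$. Thus (7) with $p=2$ gives the bound for $R_\Delta^*$.

Finally let $\mu=0$, $r=\bar h_n$ and $\varepsilon=c_3r^\beta$. Take the grid of side $r$ that has a cube centred at $(\frac12,\dots,\frac12)$. Place flat bumps of height $\varepsilon$ on the cubes whose centres satisfy
$$x_1=\tfrac12,\qquad\tfrac25\le y_1\le\tfrac35,\qquad y_2=\dots=y_q=\tfrac12 .$$
For small $c_3$, all the resulting densities belong to $\mathcal F$.

Consider the $x\in\mathcal X$ in the projections of the cores with $0<|x_1-\frac12|\le c\varepsilon$. They form a set of volume at least $c'\varepsilon$. At such an $x$, the mode of $f^0$ has $y_1\notin(\frac14,\frac34)$. The gap at the response coordinate of each centre is at most $C|x_1-\frac12|<\varepsilon$. So each of the $k\asymp1/r$ bumps above $x$, when added alone, moves the mode into its own cube, a distance of at least $1/10$. The other bumps vanish at $x$.

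The exponent in (3) is at most $Cc_3^2\log n$, so (3) holds with $C_0=1$ for small $c_3$. Lemma 2 with $\rho=1/(2k)$ gives risk at least $c$ at each of these $x$. Integration gives $R_p^*(\mathcal F)\ge c\bar h_n^\beta$. ∎

For $\beta>2$ and $1<p<2$, the worst-case exponent of Theorem 3 is strictly smaller than the typical exponent of Theorem 2. For all other $p$ the two agree.

It remains to locate the jumps. Let $J_s(f)$ be the set of $x$ having two modes at distance at least $s$. Take $h=\bar h_n$ and $\varepsilon_n=C_1\bar h_n^\beta$, where $C_1$ is the constant in (2) for $\kappa=1$; this requires a known $L$. Let $\hat J_s$ be the set of $x$ for which
$$\{y\in\mathcal Y:\ f_n(y|x)\ge f_n(M_n(x)|x)-2\varepsilon_n\}$$
has diameter at least $s$.

**Theorem 4**

Assume Conditions 1–4.

(i) With probability at least $1-1/n$, we have $J_s(f)\subset\hat J_s$ for all $s>0$. If Condition 5 also holds, then on the same event
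$$\operatorname{vol}\hat J_s\le Cs^{-2}(\log n/n)^{\beta/\nu}.$$

(ii) Suppose that $f$ switches, and fix $0<s<s_0$. Let $\tilde J$ be any jointly measurable random set that contains $J_s(f')$ with probability at least $1/2$ under every $f'\in\mathcal U_n(f,1)$. Then, for some $c_f'>0$ and all large $n$,
$$E_f\operatorname{vol}\tilde J\ge c_f'\,n^{-\beta/\nu}.$$

**Proof**

On the event (2), the set of responses defining $\hat J_s$ contains every mode, and each of its points has gap at most $4\varepsilon_n$. Hence
$$J_s(f)\subset\hat J_s\subset\{x:D_0(x;4\varepsilon_n)\ge s/2\}.$$
Lemma 7 and Markov's inequality prove (i).

For (ii), put $a=ch_n^\beta$ with $c$ small. Let $x$ satisfy $D_0(x;a)\ge s_0$, with the maximum attained at $y$. Add to $f$ a flat bump of side $h_n$ centred at $(x,y)$. By continuity, some height in $[0,a]$ makes the maximum over the section of its cube at $x$ equal to $V(x)$. The resulting density $f'$ lies in $\mathcal U_n(f,1)$. It has one mode in that section and another at $M(x)$, so $x\in J_s(f')$ for large $n$.

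The likelihood ratio of the sample has second moment at most $C$ under $f$. The Cauchy–Schwarz inequality gives $P_f(x\in\tilde J)\ge1/(4C)$. Integrate over $x$ and apply Lemma 6. ∎

**Applications**

Both examples take $d=q=1$ and $\beta=3$, the dimensions and order of smoothness considered by Salha and El Shekh Ahmed (2009). For a unique nondegenerate mode, balancing a bias $h^2$ against a standard deviation $(nh^4)^{-1/2}$ gives the pointwise rate $n^{-1/4}$. This suggests an integrated squared error of order $n^{-1/2}$.

**Example 1**

Let $f(y|x)=x\phi_1(y)+(1-x)\phi_2(y)$. Here $\phi_1,\phi_2$ are smooth densities with disjoint compact supports in $(0,1)$, and each has a unique maximum with negative second derivative. This density switches.

It also satisfies Condition 5. On the support containing a mode $y$, the gap at $y'$ is at least a constant times $|y'-y|^2$. Off that support, $\partial_xf=\phi_1-\phi_2$ differs from its value at $y$ by at least a positive constant.

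By Theorem 3, $M_n$ with bandwidth $h_n$ has integrated absolute risk $O(n^{-1/4})$, as if there were no jump. For $p=2$, Lemmas 6 and 7 give $\Phi_f(h)\asymp h^3$. By Theorem 1, the local minimax squared risk is $n^{-3/8}$ up to logarithmic factors. No estimator attains $n^{-1/2}$ uniformly near this density.

**Example 2**

Consider the monotone likelihood ratio model in which $f$ satisfies Condition 3, is bounded below on $[0,1]^2$, and $\partial_x\log f(y|x)$ increases in $y$ there with slope at least $1/2$. Densities proportional to $w(y)e^{xy}$ have the last property whatever the number or flatness of the peaks of $w$. They arise as posterior densities of a signal observed in normal noise.

Lemma 8(i) gives Condition 5. When the constants defining the model are sufficiently generous, it also contains all the densities used for the lower bounds in Theorem 3. Its minimax risks are then
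$$R_1^*\asymp n^{-1/4},\qquad R_2^*\asymp(\log n/n)^{3/8},\qquad R_\Delta^*\asymp n^{-1/2}.$$

## REFERENCES

Arias-Castro, E., W. Qiao and L. Zheng, 2022. Estimation of the global mode of a density: Minimaxity, adaptation, and computational complexity. *Electron. J. Stat.*, 16: 2774-2795.

Audibert, J.-Y. and A.B. Tsybakov, 2007. Fast learning rates for plug-in classifiers. *Ann. Stat.*, 35: 608-633.

Cai, T.T. and M.G. Low, 2015. A framework for estimation of convex functions. *Stat. Sinica*, 25: 423-456.

Chazal, F., D. Cohen-Steiner and Q. Mérigot, 2010. Boundary measures for geometric inference. *Found. Comput. Math.*, 10: 221-240.

Chen, Y.-C., C.R. Genovese, R.J. Tibshirani and L. Wasserman, 2016. Nonparametric modal regression. *Ann. Stat.*, 44: 489-514.

Collomb, G., W. Härdle and S. Hassani, 1987. A note on prediction via estimation of the conditional mode function. *J. Stat. Plann. Inference*, 15: 227-236.

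Cox, G., 2020. Almost sure uniqueness of a global minimum without convexity. *Ann. Stat.*, 48: 584-606.

Donoho, D.L. and R.C. Liu, 1991. Geometrizing rates of convergence, II. *Ann. Stat.*, 19: 633-667.

Fan, J., Q. Yao and H. Tong, 1996. Estimation of conditional densities and sensitivity measures in nonlinear dynamical systems. *Biometrika*, 83: 189-206.

Guillemin, V. and A. Pollack, 1974. *Differential Topology*. Prentice-Hall, Englewood Cliffs.

Hall, P., R.C.L. Wolff and Q. Yao, 1999. Methods for estimating a conditional distribution function. *J. Am. Stat. Assoc.*, 94: 154-163.

Hunt, B.R., T. Sauer and J.A. Yorke, 1992. Prevalence: A translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Am. Math. Soc.*, 27: 217-238.

Parzen, E., 1962. On estimation of a probability density function and mode. *Ann. Math. Stat.*, 33: 1065-1076.

Pooladian, A.-A., V. Divol and J. Niles-Weed, 2023. Minimax estimation of discontinuous optimal transport maps: The semi-discrete case. *Proceedings of the 40th International Conference on Machine Learning*.

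Salha, R. and H. El Shekh Ahmed, 2009. On the kernel estimation of the conditional mode. *Asian J. Math. Stat.*, 2: 1-8.

Samanta, M. and A. Thavaneswaran, 1990. Nonparametric estimation of the conditional mode. *Commun. Stat. Theory Methods*, 19: 4515-4524.

Suggala, A.S. and P. Netrapalli, 2020. Online non-convex learning: Following the perturbed leader is optimal. *Proceedings of the 31st International Conference on Algorithmic Learning Theory*.

Tsybakov, A.B., 1990. Recursive estimation of the mode of a multivariate distribution. *Probl. Inf. Transm.*, 26: 31-37.

Tsybakov, A.B., 2009. *Introduction to Nonparametric Estimation*. Springer, New York.
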